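\documentclass{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Which two moments characterize the univariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Extreme value theory, domain of attraction, empirical characterization, moments of the excesses, generalized Pareto law}

\begin{abstract}
Let $M_n(s)$ be the empirical moment of order $s$ of the excesses over an intermediate order statistic. Lo's empirical characterization of the extremes is built on the orders $1$ and $2$. We ask which other orders $0<p<q$ can replace them: when is the convergence in probability of $M_n(q)^{1/q}/M_n(p)^{1/p}$ equivalent to a domain of attraction condition? For the Gumbel domain the answer is arithmetic. The equivalence holds whenever $q/p$ is an integer, without any moment or smoothness assumption. For every other value of $q/p$ it fails once $p$ exceeds an explicit bound. In particular, for integers $p<q\le p^{3/2}/85$, it holds if and only if $p$ divides $q$. In the Weibull domain, every value of $q/p$ fails for large $p$, whereas $p=1$ works for every $q$. These results rest on a transfer theorem: the statistic characterizes a domain exactly when the generalized Pareto law is the only law whose corresponding ratio of excess moments has the same constant value at all thresholds.
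\end{abstract}

\maketitle

\section{Introduction and setting}

Let $Y_1,Y_2,\dots$ be independent random variables with distribution function ($df$) $G$, and let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics of the first $n$. They may be the observations themselves. They may also be, as in Lo \cite{lo}, the logarithms of observations $X_i$ whose $df$ $F$ satisfies $F(1)=0$, in which case $G(y)=F(e^y)$.

We write $\D_\gamma$ for the domain of attraction of the extreme value law $\exp(-(1+\gamma x)^{-1/\gamma})$, and $\D=\bigcup_\gamma\D_\gamma$. The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ are those of Fr\'echet, Gumbel and Weibull. Put
\[
Q(t)=G^{-1}(1-e^{-t}),\qquad D_\gamma(u)=\int_0^u e^{\gamma v}\,dv .
\]
Then $G\in\D_\gamma$ if and only if, for some positive function $a$,
\begin{equation}\label{doa}
\frac{Q(t+u)-Q(t)}{a(t)}\to D_\gamma(u)\quad\text{as }t\to\infty,\text{ for all }u>0 .
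\end{equation}
The law is generalized Pareto with index $\gamma$ when $Q=A+BD_\gamma$ with $B>0$. We refer to de Haan and Ferreira \cite{hf} for this theory.

Throughout, $k=k_n$ is a sequence of integers such that
\begin{equation}
k_n\to\infty,\qquad k_n/n\to0,\qquad k_{n+1}/k_n\to1, \tag{K}
\end{equation}
for example $k_n=[n^\alpha]$ with $0<\alpha<1$. For $s>0$ let
\[
M_n(s)=\frac1k\sum_{i=1}^k\,(Y_{n-i+1,n}-Y_{n-k,n})^s .
\]
On the logarithmic scale, $M_n(1)$ is Hill's statistic, and Dekkers, Einmahl and de Haan \cite{deh} combine it with $M_n(2)$. Estimators using other orders appear in Gomes and Martins \cite{gm}, Segers \cite{segers} and Worms and Worms \cite{ww}. These papers assume a domain of attraction and deduce the convergence of a statistic. Our subject is the converse implication.

Section \ref{s2} states the question and Section \ref{s3} the results. The proofs are in Section \ref{s4}, and Section \ref{s5} lists what remains open. The lemmas are gathered in Section \ref{s6} and in the Appendix.

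\section{The question and its motivation}\label{s2}

Mason \cite{mason} proved that, for $k_n=[n^\alpha]$ and $\gamma>0$, Hill's statistic converges to $\gamma$ if and only if $F\in\D_\gamma$. Ghosh and Resnick \cite{gr} obtained converses of this kind for the mean excess plot, under additional assumptions. Lo \cite{lo} asked for a family of statistics whose convergence characterizes all of $\D$, and proposed one with nine members. Its two main members are trimmed versions of $M_n(1)$ and $M_n(2)/2$, and he conjectured that these two suffice.

The reason for choosing the orders $1$ and $2$ is a theorem of de Haan \cite[Theorems 2.5.6 and 2.6.1]{dehaan}. It describes the Gumbel and Weibull domains by the limit of $\E[(Y-x)^2\mid Y>x]/\E[Y-x\mid Y>x]^2$. The laws for which this ratio is constant are also known, see \cite{gk}. For estimation, however, these orders have no special status. Let $0<p<q$ be real numbers and put
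\[
r=\frac qp,\qquad T_n=T_n(p,q)=\frac{M_n(q)^{1/q}}{M_n(p)^{1/p}},
\]
with $T_n=\infty$ if $M_n(p)=0$. This statistic is invariant under changes of location and scale of the $Y_i$. Write $\|f\|_s=(\int_0^\infty|f(u)|^se^{-u}du)^{1/s}$. If $G\in\D_\gamma$ with $\gamma<1/q$, then
\[
T_n\to_P c_\gamma:=\frac{\|D_\gamma\|_q}{\|D_\gamma\|_p},\qquad\text{in particular}\quad c_0=\frac{\Gamma(q+1)^{1/q}}{\Gamma(p+1)^{1/p}},
\]
and $c_\gamma$ determines $\gamma$ (see (S1) and Lemma \ref{lc} below). So every couple of orders estimates the index.

\begin{definition}
The couple $(p,q)$ characterizes the index $\gamma<1/q$ if, for every $df$ $G$, one has $T_n(p,q)\to_Pc_\gamma$ if and only if $G\in\D_\gamma$.
\end{definition}

Lo's question concerns the number of statistics. Ours concerns their choice.

\medskip
\noindent$(\mathcal P)$: Which couples $(p,q)$ characterize, and which only estimate?
\medskip

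We have not found this question in the literature. It leads to a nonlinear relation between three iterated integrals of the tail, to which the linear Mercerian theorems of \cite[Chapter 5]{bgt} do not apply directly.

\section{The solution}\label{s3}

We begin with the Gumbel domain.

\begin{theorem}\label{t1}
Let $0<p<q$ and $r=q/p$.
\begin{itemize}
\item[(i)] If $r$ is an integer, then $(p,q)$ characterizes the index $0$.
\item[(ii)] If
\begin{equation}\label{crit}
p\,\sqrt{\frac{|\sin\pi r|}{r(r-1)}}\ \ge\ 120,
\end{equation}
then there is a continuous $df$ $G\notin\D$ such that $T_n(p,q)\to_Pc_0$ for every sequence satisfying {\rm(K)}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c1}
Let $r>1$. The couples $(p,rp)$ characterize the index $0$ for all $p>0$ if and only if $r$ is an integer. If $p<q$ are positive integers with $q\le p^{3/2}/85$, then $(p,q)$ characterizes the index $0$ if and only if $p$ divides $q$.
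\end{corollary}

For example, $(300,600)$ and $(300,900)$ characterize the Gumbel domain, but $(300,750)$ does not. For the other indices we have the following.

\begin{theorem}\label{t2}
\begin{itemize}
\item[(i)] For every real $q>1$, the couple $(1,q)$ characterizes every index $\gamma<1/q$.
\item[(ii)] For every $r>1$, integer or not, there is $p_0$ with the following property. If $p\ge p_0$, there are $\gamma<0$ and a continuous $df$ $G\notin\D$ with bounded support such that $T_n(p,rp)\to_Pc_\gamma$ for every sequence satisfying {\rm(K)}.
\end{itemize}
\end{theorem}

Both theorems come from a reduction of the statistical problem to an exact one.

\begin{theorem}\label{t3}
Let $0<p<q$ and $\gamma<1/q$. The following are equivalent.
\begin{itemize}
\item[(a)] The couple $(p,q)$ characterizes the index $\gamma$.
\item[(b)] Every continuous $df$ $G$ whose support is an interval, and which satisfies
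\begin{equation}\label{exact}
\E[(Y-x)^q\mid Y>x]^{1/q}=c_\gamma\,\E[(Y-x)^p\mid Y>x]^{1/p}<\infty
\end{equation}
whenever $0<G(x)<1$, is generalized Pareto with index $\gamma$.
\end{itemize}
If they fail, there is a continuous $df$ $G\notin\D$, whose support is an interval bounded below, such that $T_n\to_Pc_\gamma$ for every sequence satisfying {\rm(K)}.
\end{theorem}

In particular, (a) does not depend on the sequence $k_n$. On the logarithmic scale we obtain the following statements about $F$.

\begin{corollary}\label{c2}
Let $F(1)=0$, $Y_i=\log X_i$ and $S_n=(M_n(p),T_n(p,q))$.
\begin{itemize}
\item[(i)] If $q/p$ is an integer and $\gamma\ge0$, then $F\in\D_\gamma$ if and only if $S_n\to_P(\Gamma(p+1)\gamma^p,c_0)$.
\item[(ii)] If $p=1$, then $F\in\D$ if and only if $S_n$ converges in probability to a point of $([0,\infty)\times\{c_0\})\cup(\{0\}\times(1,c_0))$.
\item[(iii)] If $p\ge p_0(q/p)$, there is $F\notin\D$ under which $S_n$ has the same limit as under some law of the Weibull domain.
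\end{itemize}
\end{corollary}

\begin{remark}
The case $q=2$ of Corollary \ref{c2}(ii) is the untrimmed form of Lo's conjecture. Its analytic part is de Haan's theorem, and we claim no novelty for that case. Lo regards the Gumbel domain as the most difficult one. For large orders with $p$ dividing $q$, it is the Gumbel domain that is characterized and the Weibull domain that is not.
\end{remark}

\begin{remark}
Divisibility can be seen by linearizing \eqref{exact} at the exponential law. A relative perturbation $e^{-zx}$ of the tail solves the linearized equation when
\[
r-1-r(1+z)^{-p}+(1+z)^{-q}=0 .
\]
If $r$ is an integer, the left side is a polynomial in $w=(1+z)^{-p}$ with no zero in $|w|<1$. Otherwise $w^r$ has other branches, and these produce zeros with $\Re z>0$ when $p$ is large. A loss of power asymptotics at high order is also known for Emden--Fowler equations, from Kozlov \cite{kozlov} and Astashova \cite{asta}.
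\end{remark}

\section{Proofs of the theorems}\label{s4}

Let $Q$ be any nondecreasing real function on an interval $J$ unbounded above. For $t\in J$ and $u\ge0$ put
\[
Z_t(u)=Q(t+u)-Q(t),\qquad \sigma(t)=\|Z_t\|_p,\qquad P_t=\frac{Z_t}{\sigma(t)},\qquad \rho(t)=\|P_t\|_q .
\]
Any statement about $\rho(t)$ includes the assertion that $0<\|Z_t\|_q<\infty$. We also put $\beta=1/p-1/q$ and
\[
N_s(x)=\int_{\{v\in J:\,Q(v)>x\}}(Q(v)-x)^se^{-v}\,dv .
\]
Thus $\|Z_t\|_s^s=e^tN_s(Q(t))$ for $s>0$. The letter $C$ denotes positive constants that do not depend on $t$.

An \emph{entire solution of level $c$} is a function $Q$ on $\R$ with $\rho\equiv c$. By Lemma \ref{lmon}, it is continuous and strictly increasing. The function $D_\gamma$ is an entire solution of level $c_\gamma$, and it has $P_t\equiv P^*:=D_\gamma/\|D_\gamma\|_p$.

Given $c>1$, we apply Lemma \ref{lbd} with $c_1=(1+c)/2$ and $c_2=2c$. It provides $L\ge1$ and $\theta_0\in(0,1/q)$. We fix $\theta\in(\theta_0,1/q)$ and set
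\[
\|f\|_*=\sup_{u\ge0}e^{-\theta u}|f(u)| .
\]
Note that $\|f\|_s\le C\|f\|_*$ for $s=p,q$.

\subsection{Proof of Theorem \ref{t3}}
Let $c=c_\gamma$. We show that (a) and (b) are both equivalent to

\medskip
(c) \emph{Every entire solution of level $c$ has the form $A+BD_\gamma$.}
\medskip

\noindent By Lemma \ref{lstat}, we may replace $T_n\to_Pc$ by $\rho(t)\to c$ throughout.

\medskip\noindent\textbf{(S1)} If $G\in\D_\gamma$ and $\gamma<1/q$, then $P_t\to P^*$ pointwise and $\rho(t)\to c_\gamma$.

\medskip\noindent\textbf{Proof of (S1).} By \eqref{doa} and bounded convergence, for any fixed $u_0$, inequality \eqref{B} holds for large $t$ with $L=1$ and $C_0=2\|D_\gamma\|_q^q/D_\gamma(1)^q$. By Lemma \ref{lself}, $Z_t/a(t)$ is then dominated by a function of finite norm $\|\cdot\|_q$. The claim follows by dominated convergence.

\medskip\noindent\textbf{(S2)} (c) implies (a).

\medskip\noindent\textbf{Proof of (S2).} Suppose $\rho(t)\to c$, and let $t_j\to\infty$. Apply Lemma \ref{lcomp} to the functions $(Q(t_j+\cdot)-Q(t_j))/\sigma(t_j)$ on $[-t_j/2,\infty)$. By (c), a subsequence of $P_{t_j}$ tends to $P^*$. Hence $P_t\to P^*$, which gives \eqref{doa}. The other implication is (S1).

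\medskip\noindent\textbf{(S3)} (b) and (c) are equivalent.

\medskip\noindent\textbf{Proof of (S3).} For a continuous $df$ whose support is an interval, \eqref{exact} means that $\rho\equiv c$ on $(0,\infty)$. If (b) holds, an entire solution therefore has the form $A+BD_\gamma$ on every half-line, hence on $\R$.

For the converse, it suffices to extend any function with $\rho\equiv c$ on $[t_0,\infty)$ to an entire solution. Take $h>0$ with $ce^{-\beta h}>1$. Suppose $Q$ is already defined on $[t,\infty)$, with $\rho(t)=c$. The ratio $\|d+Z_t\|_q/\|d+Z_t\|_p$ is continuous in $d\ge0$, equals $c$ at $d=0$, and tends to $1$ as $d\to\infty$. Choose $d$ where it equals $ce^{-\beta h}$, and put $Q=Q(t)-d$ on $[t-h,t)$. For $s$ in this interval,
\[
\rho(s)=e^{\beta(t-s)}\,ce^{-\beta h}\in[ce^{-\beta h},c],\qquad\text{and}\qquad\rho(t-h)=c .
\]
Repeating this step extends $Q$ to $\R$ with $ce^{-\beta h}\le\rho\le c$. Let $h\to0$ and apply Lemma \ref{lcomp}.

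\medskip\noindent\textbf{(S4)} If (c) fails, there is a $df$ as in the last sentence of Theorem \ref{t3}. In particular (a) fails.

\medskip\noindent\textbf{Proof of (S4).} We shall construct a continuous, strictly increasing function $Q^\sharp$ on $[0,\infty)$ such that
\begin{equation}\label{goal}
\rho^\sharp(t)\to c,\qquad \limsup_{t\to\infty}\|P^\sharp_t-P^*\|_*>0 .
\end{equation}
This is enough. Indeed, suppose the corresponding $df$ belongs to some $\D_{\gamma'}$. The bounds \eqref{bd1} give $D_{\gamma'}(u)\le Ce^{\theta_0u}$, so $\gamma'<1/q$. By (S1) and Lemma \ref{lc}, $\gamma'=\gamma$ and $P^\sharp_t\to P^*$ pointwise. By monotonicity and \eqref{bd1}, this convergence holds in $\|\cdot\|_*$, contradicting \eqref{goal}.

The construction is a chain recurrence argument in the sense of Conley \cite{conley}. Let $Q$ be an entire solution not of the form $A+BD_\gamma$, so that $P_s\ne P^*$ for some $s$. By Lemma \ref{lcomp}, the family $(P_t)_{t\in\R}$ is relatively compact for $\|\cdot\|_*$. If $P_t\not\to P^*$ as $t\to+\infty$, take for $Q^\sharp$ the restriction of $Q$ to $[0,\infty)$.

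Otherwise there are intervals $[a_j,b_j]$ of lengths $\ell_j\to\infty$, and points $s_j\in[a_j,b_j]$, such that
\[
\varepsilon_j:=\|P_{b_j}-P_{a_{j+1}}\|_*\to0,\qquad \liminf_j\|P_{s_j}-P^*\|_*>0 .
\]
If $P_t\to P^*$ also as $t\to-\infty$, take $[s-j,s+j]$ and $s_j=s$. If not, choose $t_j\downarrow-\infty$ with $t_j-t_{j+1}\to\infty$ and $P_{t_j}\to P\neq P^*$, and take $[t_{j+1},t_j]$ and $s_j=t_j$. After dropping finitely many intervals, we may assume $Ce^{-(\theta-\theta_0)\ell_j}\le1/2$, where $C$ is the constant in \eqref{bd2}.

We now join these pieces of $Q$. Let $\tau_1=0$ and $\tau_{j+1}=\tau_j+\ell_j$. Let $\lambda_1=1$ and $\lambda_{j+1}\sigma(a_{j+1})=\lambda_j\sigma(b_j)$. Define $Q^\sharp(0)=0$ and
\[
Q^\sharp(\tau_j+u)=Q^\sharp(\tau_j)+\lambda_jZ_{a_j}(u),\qquad0\le u\le\ell_j .
\]
For $t=\tau_j+u$ with $0\le u<\ell_j$, put $t'=a_j+u$ and
\[
e(t)=\Big\|\frac{Z^\sharp_t}{\lambda_j\sigma(t')}-P_{t'}\Big\|_* .
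\]
Let $w=\ell_j-u$. The difference $Z^\sharp_t-\lambda_jZ_{t'}$ vanishes on $[0,w]$, and its value at $w+v$ is $Z^\sharp_{\tau_{j+1}}(v)-\lambda_jZ_{b_j}(v)$. By \eqref{bd2},
\begin{equation}\label{rec}
e(t)\le e^{-\theta w}\frac{\sigma(b_j)}{\sigma(t')}\big(e(\tau_{j+1})+\varepsilon_j\big)\le Ce^{-(\theta-\theta_0)w}\big(e(\tau_{j+1})+\varepsilon_j\big).
\end{equation}
In particular $e(\tau_j)\le(e(\tau_{j+1})+\varepsilon_j)/2$.

Stop the construction at step $m$ by taking $b_m=\infty$. Then $e(\tau_m)=0$, and downward induction gives $e(\tau_j)\le\sup_{i\ge j}\varepsilon_i$. The stopped functions converge pointwise to $Q^\sharp$, so this bound also holds for $Q^\sharp$. Now \eqref{rec} gives $e(t)\to0$. Since $\|P_{t'}\|_p=1$ and $\|P_{t'}\|_q=c$, we get $\rho^\sharp(t)\to c$ and $\|P_t^\sharp-P_{t'}\|_*\to0$. Taking $t'=s_j$ yields \eqref{goal}. This proves Theorem \ref{t3}.

\subsection{Proof of Theorem \ref{t1}}
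For Part (i), let $r\ge2$ be an integer and let $Q$ be an entire solution of level $c_0$. We verify (c). Put $I_s=N_s/\Gamma(s+1)$, so that $I_0(Q(t))=e^{-t}$, and
\[
f(t)=\log\frac{I_p(Q(t))}{I_0(Q(t))}=p\log\sigma(t)-\log\Gamma(p+1).
\]
For $1\le j\le r-1$, consider the probability measures on $[0,\infty)$
\[
\mu_{j,t}(du)=\|Z_t\|_{jp}^{-jp}\;e^{-u}\,d\big(Z_t(u)^{jp}\big).
\]
Write $\Delta(u)=f(t+u)-f(t)$.

\medskip\noindent\textbf{(S5)} For every $t$, $\displaystyle\ \sum_{j=1}^{r-1}\log\int e^{\Delta}\,d\mu_{j,t}=0$.

\medskip\noindent\textbf{Proof of (S5).} Fubini's theorem and the Beta integral give, for $s>0$ and $s'\ge0$,
\begin{equation}\label{semi}
I_{s+s'}(x)=\frac1{\Gamma(s)}\int_x^\infty(y-x)^{s-1}I_{s'}(y)\,dy .
\end{equation}
Take $x=Q(t)$, $y=Q(t+u)$ and $s=jp$, first with $s'=p$ and then with $s'=0$. Dividing, we obtain
\[
\frac{I_{(j+1)p}(x)}{I_{jp}(x)}=\int e^{f(t+u)}\mu_{j,t}(du).
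\]
Since $q=rp$, the product of the left sides over $1\le j\le r-1$ is $I_q(x)/I_p(x)$. The equation $\rho(t)=c_0$ says that $I_q/I_0=(I_p/I_0)^r$ at $x$. So this product equals $e^{(r-1)f(t)}$, which is (S5). Divisibility is used only to obtain this identity.

\medskip\noindent\textbf{(S6)} The function $f$ is constant, and $Q$ is affine.

\medskip\noindent\textbf{Proof of (S6).} By \eqref{bd2}, $-C(1+u)\le\Delta(u)\le C+p\theta_0u$. Since $\|Z_t\|_{jp}\ge\sigma(t)$, \eqref{bd1} gives
\[
\mu_{j,t}([u,u+1])\le Ce^{-(1-jp\theta_0)u}.
\]
As $(j+1)p\le q$, it follows that, uniformly in $0\le\lambda\le1$,
\begin{equation}\label{tail}
\int_{[u,\infty)}e^{\lambda\Delta}\,d\mu_{j,t}\le Ce^{-(1-q\theta_0)u}.
\end{equation}
By this bound and Jensen's inequality, $m_{j,t}(\lambda)=\int e^{\lambda\Delta}d\mu_{j,t}$ lies between two positive constants. Writing $\log m_{j,t}(1)=\int_0^1(\log m_{j,t})'(\lambda)\,d\lambda$ turns (S5) into
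\[
\int\Delta\,d\pi_t=0,\qquad\text{where}\quad\pi_t(du)=\sum_{j=1}^{r-1}\Big(\int_0^1\frac{e^{\lambda\Delta(u)}}{m_{j,t}(\lambda)}\,d\lambda\Big)\mu_{j,t}(du).
\]

We check the hypotheses of Lemma \ref{lliou}. Condition (L1) follows from \eqref{tail}. For (L2), let $\nu_T$ be the measure $dQ/Z_T(L)$ on $[T,T+L]$. Suppose $L\le T-t\le L+H$ and $t+u\in[T,T+L]$. By Lemma \ref{lbd}, the numbers $Z_t(u)$, $\sigma(t)$ and $Z_T(L)$ are comparable and $\Delta(u)$ is bounded, with constants depending only on $H$. Since
\[
\mu_{1,t}(du)=p\,\sigma(t)^{-p}e^{-u}Z_t(u)^{p-1}\,dQ(t+u),
\]
the term $j=1$ gives (L2). Hence $f$ is constant.

Thus $I_p=e^fI_0$ on $(\inf Q,\infty)$. By \eqref{semi} with $s=p$ and $s'=0$, and by Fact 3, $I_0$ is an exponential function. So $Q$ is affine. This proves (c), and Part (i).

\medskip\noindent\textbf{(S7)} Under \eqref{crit}, statement (b) fails for $\gamma=0$.

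\medskip\noindent\textbf{Proof of (S7).} For $\gamma=0$, the function $\chi$ of Lemma \ref{lmode} is
\[
\chi(z)=r-1-r(1+z)^{-p}+(1+z)^{-q}.
\]
Let $\kappa=|\sin\pi r|/(r(r-1))$. Let $\zeta=x+iy$ be the zero given by Lemma \ref{ltri} with $b=r$, and put $z=e^{\zeta/p}-1$. That lemma shows $\sqrt\kappa\le2.04$, so \eqref{crit} gives $p\ge58$ and $|y|/p\le3\pi/58<0.17$. Hence $\log(1+z)=\zeta/p$ and $\chi(z)=0$. Using $-\log\cos u\le0.52u^2$ for $|u|\le0.17$, we find
\[
\log(1+\Re z)=\frac xp+\log\cos\frac yp\ \ge\ \frac{0.4\,p\sqrt\kappa-0.52\cdot9\pi^2}{p^2}\ \ge\ \frac{48-46.2}{p^2}>0 .
\]
So Lemma \ref{lmode} applies. Part (ii) now follows from Theorem \ref{t3}.

\medskip
The first assertion of Corollary \ref{c1} is immediate. For the second, if $p$ does not divide $q$ then $|\sin\pi r|\ge2/p$. Hence $p^2\kappa\ge2p^3/q^2\ge2\cdot85^2>120^2$.

\subsection{Proof of Theorem \ref{t2}}
\mbox{}

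\medskip\noindent\textbf{(S8)} If $p=1$, then (c) holds for every $\gamma<1/q$.

\medskip\noindent\textbf{Proof of (S8).} Let $Q$ be an entire solution of level $c_\gamma$. We use the new variable
\[
s=-\log N_1(Q(t))=t-\log\sigma(t).
\]
It is continuous and strictly increasing in $t$. It ranges over $\R$ by \eqref{bd2}, because $\theta_0<1$. Define $V(s)=Q(t)$. Since $N_1'=-N_0$, the function $V$ has the continuous derivative $\alpha(s)=\sigma(t)$. In the new variable, \eqref{bd2} becomes
\begin{equation}\label{abd}
C^{-1}e^{-Cv}\le\frac{\alpha(s+v)}{\alpha(s)}\le Ce^{\theta_1v}\quad(v\ge0),\qquad\theta_1=\frac{\theta_0}{1-\theta_0}<\frac1{q-1}.
\end{equation}
We have $N_q(x)=q\int_x^\infty(y-x)^{q-1}N_0(y)\,dy$, and $N_0(y)\,dy=e^{-s}ds$ for $y=V(s)$. So the equation $\rho\equiv c_\gamma$ reads
\begin{equation}\label{aeq}
q\int_0^\infty\Big(\int_0^u\frac{\alpha(s+v)}{\alpha(s)}\,dv\Big)^{q-1}e^{-u}\,du=c_\gamma^q .
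\end{equation}
The particular solution $D_\gamma$ shows that $e^{\gamma_1s}$, with $\gamma_1=\gamma/(1-\gamma)$, also satisfies \eqref{abd} and \eqref{aeq}. Put $f(s)=\log\alpha(s)-\gamma_1s$ and, for $0\le\lambda\le1$,
\[
b_\lambda(v)=e^{\gamma_1v+\lambda(f(s+v)-f(s))},\qquad B_\lambda(u)=\int_0^ub_\lambda(v)\,dv .
\]
Each $b_\lambda$ obeys the bounds in \eqref{abd}. By \eqref{aeq}, $\int_0^\infty B_\lambda^{q-1}e^{-u}du$ takes the same value at $\lambda=0$ and at $\lambda=1$. Integrating its derivative in $\lambda$, we get $\int(f(s+v)-f(s))\,\pi_s(dv)=0$, where $\pi_s$ has density
\[
\int_0^1b_\lambda(v)\int_v^\infty B_\lambda(u)^{q-2}e^{-u}\,du\,d\lambda .
\]
The mass of $[w,\infty)$ is at most
\[
\int_0^1\!\int_w^\infty B_\lambda(u)^{q-1}e^{-u}\,du\,d\lambda\le Ce^{-(1-(q-1)\theta_1)w}.
\]
The density is bounded below on each compact interval, uniformly in $s$. So Lemma \ref{lliou} applies, with $\nu_T$ uniform on $[T,T+1]$, and $f$ is constant. Then $V=A+BD_{\gamma_1}$, and $t=s+\log\alpha(s)=s/(1-\gamma)+\text{const}$. Hence $Q$ has the form required in (c). This proves Part (i).

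\medskip
For Part (ii), fix $r>1$ and choose $c'>1$ so close to $1$ that
\begin{equation}\label{cprime}
(c')^{r/(r-1)}\max\big(3/4,\;2^{1-r}(c')^r\big)<1 .
\end{equation}
Then choose $g>1$ so large that
\[
\frac{g^{1/g}}{1-1/g}<c',\qquad b:=\frac{\log(1+rg)}{\log(1+g)}<2 .
\]
Note that $1<b<r$. We take $q=rp$ and $\gamma=-g/p$.

\medskip\noindent\textbf{(S9)} For large $p$, statement (b) fails for this $\gamma$.

\medskip\noindent\textbf{Proof of (S9).} In the notation of Lemma \ref{lmode}, the substitution $y=1-e^{-gu/p}$ gives
\[
\varphi_s(gz/p)=\E(1-B_s)^z,
\]
where $B_s$ has the Beta law with parameters $s$ and $1+p/g$. As $p\to\infty$, we have $1-B_p\to_P(1+g)^{-1}$ and $1-B_q\to_P(1+rg)^{-1}$. Therefore
\[
\chi(gz/p)\to r-1-re^{-\zeta}+e^{-b\zeta},\qquad\zeta=z\log(1+g).
\]
The convergence is bounded on $\Re z>0$, hence locally uniform there. By Lemma \ref{ltri} and Hurwitz's theorem, $\chi$ has a zero with positive real part for large $p$. Lemma \ref{lmode} now applies.

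\medskip\noindent\textbf{(S10)} For large $p$, the $df$ then given by Theorem \ref{t3} has a finite upper endpoint.

\medskip\noindent\textbf{Proof of (S10).} We have $D_\gamma\le p/g$ everywhere, and $D_\gamma(u)\ge(p/g)(1-1/g)$ for $u\ge(p/g)\log g$. Hence $c_\gamma\le g^{1/g}/(1-1/g)<c'$, and so $\rho(t)\le c'$ for large $t$.

For such $t$, define $h$ by $P_t(h)=1/2$. Fact 1 gives $e^{-h}\ge\eta(c')$. From the inequality $(z-1/2)_+^p\le(3/4)^pz^p+2^{p-q}z^q$, valid for $z\ge0$, we obtain
\[
\frac{\sigma(t+h)^p}{\sigma(t)^p}=e^h\,\|(P_t-1/2)_+\|_p^p\le\frac{(3/4)^p+(2^{1-r}(c')^r)^p}{\eta(c')} .
\]
By \eqref{cprime}, the right side is at most $1/2$ for large $p$. Iterating gives an increasing sequence $t_j$ such that $\sigma(t_j)$ decreases geometrically and $Q(t_{j+1})-Q(t_j)=\sigma(t_j)/2$. By \eqref{bd2}, $t_j\to\infty$. Thus $Q$ is bounded, and Theorem \ref{t2} is proved.

\subsection{Proof of Corollary \ref{c2}}
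We use the classical relation between $F$ and $G$ (\cite[Lemma 1]{lo}, \cite[Section 3.5]{hf}). For $\gamma<0$, $F\in\D_\gamma$ if and only if $G\in\D_\gamma$. For $\gamma\ge0$, $F\in\D_\gamma$ if and only if $G\in\D_0$ and $a(t)\to\gamma$ in \eqref{doa}.

If $G\in\D_0$, then $\sigma(t)^p\sim\Gamma(p+1)a(t)^p$ by the proof of (S1), and $a(t+u)/a(t)\to1$ locally uniformly. By Lemma \ref{lstat} and Fact 2,
\[
M_n(p)/a(\log(n/k))^p\to_P\Gamma(p+1).
\]
By (K), the increments of $\log(n/k_n)$ tend to $0$. Hence $M_n(p)\to_P\Gamma(p+1)\gamma^p$ if and only if $a(t)\to\gamma$. If $G$ has a finite upper endpoint, then $M_n(p)\to_P0$. The three assertions now follow from Theorems \ref{t1} and \ref{t2} and Lemma \ref{lc}. For (iii), translate $G$ so that $G(0)=0$.

\section{Concluding comments}\label{s5}

\subsection{Open cases}
Theorem \ref{t1} leaves undecided the couples with $p\neq1$ and $r$ not an integer that do not satisfy \eqref{crit}. By Theorem \ref{t3}, each case is a question about the exact equation \eqref{exact}. We do not know whether the absence of zeros of $\chi$ in $\{\Re z\ge0,\ z\ne0\}$ is sufficient for characterization.

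Theorem \ref{t1}(ii) concerns the single invariant statistic $T_n$. We do not know whether the additional information $M_n(p)\to_P0$ restores the characterization of the Gumbel domain. For the Weibull domain it does not, by Corollary \ref{c2}(iii).

\subsection{The constant}
We have not tried to optimize the constant $120$. For $(p,q)=(14,15)$ and $\gamma=0$, the equation $\chi(z)=0$ reduces to $(1+z)^{15}=1+15z$. A numerical computation, which we have not certified and do not use, gives a root near $0.004+0.569i$. So failure appears to begin at moderate orders.

\section{Technical lemmas}\label{s6}

We first record three facts.

\medskip\noindent\textbf{Fact 1} (Paley--Zygmund). On any probability space, if $Z\ge0$ and $0<\|Z\|_{L^q}\le c\|Z\|_{L^p}<\infty$, then
\[
\PP\big(Z\ge\|Z\|_{L^p}/2\big)\ge\eta(c):=\big((1-2^{-p})c^{-p}\big)^{r/(r-1)} .
\]
This follows by splitting $\E Z^p$ at $\|Z\|_{L^p}/2$ and applying H\"older's inequality.

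\medskip\noindent\textbf{Fact 2.} We may take $Y_i=Q(E_i)$, with $E_i$ independent standard exponential variables. Then $E_{n-k,n}-\log(n/k)\to_P0$. Given $E_{n-k,n}=t$, the $k$ excesses have, up to order, the law of $Z_t(E'_1),\dots,Z_t(E'_k)$, where the $E'_i$ are independent standard exponential variables.

\medskip\noindent\textbf{Fact 3} (Lau and Rao \cite{lr}). Let $\mu$ be a nonlattice $\sigma$-finite measure on $(0,\infty)$. If $h\ge0$ is continuous on a half-line $[x_0,\infty)$ and satisfies $h(x)=\int h(x+y)\,\mu(dy)$ there, then $h(x)=Ae^{-\lambda x}$ for some constants $A$ and $\lambda$.

\begin{lemma}\label{lc}
The map $\gamma\mapsto c_\gamma$ is an increasing bijection from $(-\infty,1/q)$ onto $(1,\infty)$.
\end{lemma}

\begin{proof}
The derivative $\partial_\gamma\log\|D_\gamma\|_s$ is the mean of
\[
\partial_\gamma\log D_\gamma(u)=\int_0^uve^{\gamma v}dv\Big/\int_0^ue^{\gamma v}dv
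\]
under the density proportional to $D_\gamma(u)^se^{-u}$. This function of $u$ is strictly increasing, and so is $D_\gamma^{q-p}$. Hence the mean is larger for $s=q$ than for $s=p$. As $\gamma\to-\infty$, $|\gamma|D_\gamma\to1$ boundedly on $(0,\infty)$, so $c_\gamma\to1$. As $\gamma\uparrow1/q$, $\|D_\gamma\|_q\to\infty$ while $\|D_\gamma\|_p$ stays bounded.
\end{proof}

\begin{lemma}\label{lmon}
If $\rho$ is defined on $J$, then $e^{\beta t}\rho(t)$ is nondecreasing. If $\rho$ is constant, then $Q$ is continuous and strictly increasing.
\end{lemma}

\begin{proof}
We have $e^{\beta t}\rho(t)=\Psi(Q(t))$, where $\Psi=N_q^{1/q}/N_p^{1/p}$ on the convex hull of $Q(J)$. By Fubini's theorem, $N_s(x)=s\int_x^\infty N_{s-1}(y)\,dy$ for $s>0$. So $\log\Psi$ is locally absolutely continuous, with derivative $N_{p-1}/N_p-N_{q-1}/N_q$ almost everywhere. This derivative is nonnegative, because $s\mapsto\log N_s(x)$ is convex. It is positive if $Q$ is strictly increasing, because the convexity is then strict.

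If $\rho\equiv c$, the relation $\Psi(Q(t))=ce^{\beta t}$ makes $Q$ strictly increasing. Then $\Psi$ is continuous and strictly increasing, and $Q(t)=\Psi^{-1}(ce^{\beta t})$ is continuous.
\end{proof}

The next lemma is an elementary form of Gehring's self-improvement of reverse H\"older inequalities \cite{gehring}. It is the reason why no moment assumption is needed.

\begin{lemma}\label{lself}
Given $L\ge1$ and $C_0>0$, there are $u_0$, $C$ and $\theta_0\in(0,1/q)$, depending only on $q,L,C_0$, with the following property. If
\begin{equation}\label{B}
\int_0^{u_0}Z_t(v)^qe^{-v}\,dv\le C_0Z_t(L)^q\qquad\text{for all }t\ge t_0,
\end{equation}
then $Z_t(u)\le Ce^{\theta_0u}Z_t(L)$ for all $t\ge t_0$ and $u\ge0$.
\end{lemma}

\begin{proof}
Put $C_1=\max(2,C_0e^{2L})$. Choose an integer $m\ge1$ with $C_1(1-1/C_1)^m\le1/2$, and let $u_0=(m+2)L$. Fix $t\ge t_0$ and put $w_j=e^{-jL}Z_{t+jL}(L)^q$.

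For $v\ge(j+1)L$ we have $Z_t(v)\ge Z_{t+jL}(L)$. So \eqref{B}, applied at $t+iL$, gives
\[
w_i+\dots+w_{i+m}\le C_1w_i\qquad(i\ge0).
\]
The sums $\Sigma_i=w_i+\dots+w_m$ therefore satisfy $\Sigma_{i+1}\le(1-1/C_1)\Sigma_i$ for $i<m$. Hence $w_m\le w_0/2$, and in the same way $w_{i+m}\le w_i/2$ for all $i$. It follows that $w_j\le2C_12^{-j/m}w_0$. Summing the increments $Z_{t+jL}(L)$ gives the result with $\theta_0=(1-(mL)^{-1}\log2)/q$.
\end{proof}

\begin{lemma}\label{lbd}
Let $1<c_1\le c_2$. There are $L\ge1$, $C$ and $\theta_0\in(0,1/q)$, depending only on $p,q,c_1,c_2$, such that if $c_1\le\rho\le c_2$ on $J$, then for $t\in J$ and $u\ge0$,
\begin{gather}
Z_t(L)\ge\sigma(t)/2,\qquad Z_t(u)\le Ce^{\theta_0u}\sigma(t),\label{bd1}\\
C^{-1}e^{-Cu}\le\sigma(t+u)/\sigma(t)\le Ce^{\theta_0u}.\label{bd2}
\end{gather}
\end{lemma}

\begin{proof}
Take $L\ge1$ with $e^{-L}<\eta(c_2)$. Fact 1 gives $Z_t(L)\ge\sigma(t)/2$, so \eqref{B} holds with $C_0=(2c_2)^q$. Since $Z_t(L)\le e^{L/p}\sigma(t)$, Lemma \ref{lself} gives \eqref{bd1}. The upper bound in \eqref{bd2} follows from $Z_{t+u}(v)\le Z_t(u+v)$.

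For the lower bound, take $h>0$ with $c_1e^{-h/p}>1$. Let $0\le u\le h$ and $d=Z_t(u)$. Then
\[
d\,1_{\{v\ge u\}}\le Z_t(v)\le d+Ce^{\theta_0v}\sigma(t+u).
\]
If $d>0$, this gives
\[
c_1e^{-h/p}\le\big\|1+Ce^{\theta_0\,\cdot}\,\sigma(t+u)/d\big\|_q .
\]
The right side tends to $1$ as $\sigma(t+u)/d\to0$. Hence $d\le C\sigma(t+u)$, and therefore $\sigma(t)\le C\sigma(t+u)$. Iterating gives the lower bound.
\end{proof}

\begin{lemma}\label{lstat}
Let $1<c<\infty$ and let $k_n$ satisfy {\rm(K)}. Then $T_n\to_Pc$ if and only if $\rho(t)\to c$ as $t\to\infty$. In that case $M_n(p)/\sigma(E_{n-k,n})^p\to_P1$.
\end{lemma}

\begin{proof}
Let $T(k,t)$ be the ratio of the empirical $L^q$ and $L^p$ norms of $Z_t(E'_1),\dots,Z_t(E'_k)$. Suppose that for all large $t$,
\begin{equation}\label{dom}
\sigma(t)>0\quad\text{and}\quad P_t(u)\le Ce^{\theta_0u}\quad(u\ge0),\qquad\text{with }\theta_0<1/q .
\end{equation}
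Then the variables $P_t(E'_1)^q$ are uniformly integrable. So the weak law of large numbers holds for the $p$th and $q$th powers of $P_t(E_i')$, uniformly in large $t$. In particular $T(k,t)-\rho(t)\to_P0$ uniformly as $k\to\infty$. If $\rho(t)\to c$, then \eqref{dom} holds by Lemma \ref{lbd}, and Fact 2 gives both conclusions.

Conversely, let $T_n\to_Pc$. Choose $\varepsilon_n\to0$ with
\[
\PP(|T_n-c|>\varepsilon_n)\le\varepsilon_n^2,\qquad\PP(|E_{n-k,n}-\log(n/k)|>\varepsilon_n)\le\varepsilon_n .
\]
By Fact 2 and Markov's inequality, for large $n$ there is a number $t_n$ with
\[
|t_n-\log(n/k_n)|\le\varepsilon_n,\qquad\PP(|T(k_n,t_n)-c|>\varepsilon_n)\le\varepsilon_n .
\]
By (K), $t_n\to\infty$ and $t_{n+1}-t_n\to0$.

Take $L\ge1$ with $e^{-L}<\eta(c+1)$, and fix $u>0$. With probability tending to one, the following three statements hold together:
\begin{itemize}
\item $T(k_n,t_n)\le c+1$;
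\item the proportion of the $E'_i$ exceeding $L$ is less than $\eta(c+1)$;
\item for every $v\le u$, the proportion exceeding $v$ is at least $e^{-v}/2$.
\end{itemize}
By the first two and Fact 1, the empirical $L^p$ norm is positive and at most $2Z_{t_n}(L)$. By the third and the monotonicity of $Z_{t_n}$, the empirical $q$th moment is at least $\frac12\int_0^uZ_{t_n}(v)^qe^{-v}dv$. Hence, for large $n$, we have the deterministic inequalities
\[
Z_{t_n}(L)>0,\qquad\int_0^uZ_{t_n}(v)^qe^{-v}\,dv\le2(2c+2)^qZ_{t_n}(L)^q .
\]

For large $t$, choose $t_n\in[t,t+1]$. Then $0<Z_{t_n}(L)\le Z_t(L+1)$ and $Z_t(v)\le Z_t(L+1)+Z_{t_n}(v)$. So \eqref{B} holds for large $t$, with $L+1$ in place of $L$, with $u$ in place of $u_0$, and with a constant $C_0$ independent of $u$. We may therefore take for $u$ the number $u_0$ of Lemma \ref{lself}. That lemma and the bound $\sigma(t)\ge e^{-(L+1)/p}Z_t(L+1)$ give \eqref{dom}.

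It follows that $\rho(t_n)\to c$. Every large $t$ lies between two of the $t_n$ whose distance tends to $0$. By Lemma \ref{lmon}, $\rho(t)\to c$.
\end{proof}

\begin{lemma}\label{lcomp}
Let $c>1$. Let $Q_j$ be nondecreasing functions on intervals $J_j$ that eventually contain every half-line $[t,\infty)$. Suppose that $Q_j(0)=0$, $\sigma_j(0)=1$ and $\sup_{J_j}|\rho_j-c|\to0$. Then a subsequence converges pointwise to an entire solution of level $c$, and its restrictions to $[0,\infty)$ converge in $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
By Lemma \ref{lbd}, the functions $Q_j$ and $\log\sigma_j$ are locally bounded, uniformly in large $j$. By Helly's theorem, a subsequence converges at every point to a nondecreasing function $Q$. By \eqref{bd1} and dominated convergence, $\sigma_j(t)\to\sigma(t)>0$ and $\rho_j(t)\to\rho(t)$ for every $t$. So $Q$ is an entire solution. It is continuous by Lemma \ref{lmon}, so the convergence is locally uniform. Since $\theta>\theta_0$, \eqref{bd1} then gives convergence in $\|\cdot\|_*$.
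\end{proof}

The following Liouville theorem of Choquet--Deny type is proved by the usual coupling argument. We need it for kernels that are not translation invariant.

\begin{lemma}\label{lliou}
Let $f$ be continuous on $\R$, with $|f(t+u)-f(t)|\le C(1+u)$ for $u\ge0$. Let $(\pi_t)$ be a measurable family of finite measures on $[0,\infty)$ with $\int(f(t+u)-f(t))\,\pi_t(du)=0$ for all $t$. Assume the following.
\begin{itemize}
\item[(L1)] For some $\delta>0$, $\pi_t([u,\infty))\le Ce^{-\delta u}$ for all $t$ and all $u\ge0$.
\item[(L2)] There are $L\ge1$, probability measures $\nu_T$ on $[T,\infty)$ and numbers $\eta_H>0$, $H\ge0$, such that the image of $\pi_t$ under $u\mapsto t+u$ dominates $\eta_H\nu_T$ whenever $L\le T-t\le L+H$.
\end{itemize}
Then $f$ is constant.
\end{lemma}

\begin{proof}
The total masses lie between $\eta_0$ and $C$, so we may assume that the $\pi_t$ are probabilities. Let $(\xi_i)$ be the Markov chain that jumps from $t$ to $t+u$ with $u$ of law $\pi_t$. Each jump has length at least $1$ with probability at least $\eta_0$. So the expected number of visits to any interval $[y,y+1)$ is at most $1/\eta_0$.

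Start the chain at $t<T$, and let $\tau$ be the first time at which $\xi_\tau\ge T$. Summing over the position just before this time, we get
\begin{equation}\label{over}
\PP_t(\xi_\tau\ge T+u)\le\eta_0^{-1}\sum_{i\ge0}Ce^{-\delta(u+i)}=:C'e^{-\delta u}.
\end{equation}
The sequence $f(\xi_i)$ is a martingale. Up to time $\tau+1$, it is dominated by the integrable variable $|f(t)|+C(1+\xi_{\tau+1}-t)$. Hence
\[
f(t)=\E_tf(\xi_\tau)=\E_tf(\xi_{\tau+1}).
\]
By the first equality and \eqref{over}, $|f(t)-f(T)|$ is bounded uniformly in $t<T$. So $\omega=\sup f-\inf f$ is finite.

Choose $H$ with $C'e^{-\delta H}\le1/2$. Given $t$ and $t'$, take $T>\max(t,t')+L+H$ and stop the chain at the level $T-L-H$. From either starting point, it stops in $[T-L-H,T-L]$ with probability at least $1/2$. One step later, its law dominates $\eta_H\nu_T/2$. The second equality therefore gives $|f(t)-f(t')|\le(1-\eta_H/2)\,\omega$. Hence $\omega=0$.
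\end{proof}

\begin{lemma}\label{lmode}
Let $\gamma\le0$. For $\Re z\ge0$ put
\[
\varphi_s(z)=\|D_\gamma\|_s^{-s}\int_0^\infty e^{-(1+z)u}\,d\big(D_\gamma(u)^s\big),\qquad\chi(z)=r-1-r\varphi_p(z)+\varphi_q(z).
\]
If $\chi$ has a zero with positive real part, then statement {\rm(b)} of Theorem \ref{t3} fails.
\end{lemma}

\begin{proof}
Each $\varphi_s$ is the Laplace transform of a probability density, and is analytic on $\Re z>-1$. So $|\varphi_s|\le1$ on $\Re z\ge0$, and $\chi(z)\to r-1$ as $|z|\to\infty$ there. Thus $\chi$ has finitely many zeros in this half-plane. Let $z_0$ be one with largest real part. Then $|\chi|$ is bounded below on $\Re z\ge2\Re z_0$.

Consider the real Banach algebra of series
\[
w=\sum_{j+l\ge1}w_{jl}\,U^jV^l,\qquad w_{lj}=\overline{w_{jl}},\qquad\|w\|=\sum|w_{jl}|<\infty .
\]
Let $\Phi_s$ and $\widehat\chi$ multiply $w_{jl}$ by $\varphi_s(jz_0+l\bar z_0)$ and by $\chi(jz_0+l\bar z_0)$ respectively. For small $w$, the equation
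\begin{equation}\label{logeq}
(r-1)\log(1+w)-r\log(1+\Phi_pw)+\log(1+\Phi_qw)=0
\end{equation}
has the form $\widehat\chi w=\mathcal N(w)$. Here $\mathcal N(0)=0$, the series $\mathcal N(w)$ has only terms of degree at least $2$, and
\[
\|\mathcal N(w)-\mathcal N(w')\|\le C(\|w\|+\|w'\|)\,\|w-w'\| .
\]
The operator $\widehat\chi$ annihilates $U+V$, and has a bounded inverse on the series with only terms of degree at least $2$. For small $\varepsilon>0$, the map $v\mapsto\widehat\chi^{-1}\mathcal N(\varepsilon(U+V)+v)$ is a contraction of the ball $\|v\|\le\varepsilon$ of that subspace. Its fixed point gives a solution $w=\varepsilon(U+V)+v$ of \eqref{logeq}.

Substitute $U=e^{-z_0t}$ and $V=e^{-\bar z_0t}$ for $t\ge0$. We obtain a real function
\[
w(t)=2\varepsilon\,\Re e^{-z_0t}+O(e^{-2t\Re z_0}).
\]
It does not vanish identically on any half-line, and $w(t)$ and $w'(t)$ tend to $0$. So $e^{-t}(1+w(t))$ is strictly decreasing on some $[t_0,\infty)$. With a suitable constant $A$, the formula
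\[
1-G(D_\gamma(t))=Ae^{-t}(1+w(t)),\qquad t\ge t_0,
\]
defines a continuous $df$ whose support is an interval. Since $D_\gamma(t+u)-D_\gamma(t)=e^{\gamma t}D_\gamma(u)$, we have at $x=D_\gamma(t)$, for $s=p,q$,
\[
\E[(Y-x)^s\mid Y>x]=e^{s\gamma t}\,\|D_\gamma\|_s^s\;\frac{1+(\Phi_sw)(t)}{1+w(t)} .
\]
So \eqref{logeq} is exactly \eqref{exact}.

Suppose $G$ were generalized Pareto with index $\gamma$. Its upper endpoint if $\gamma<0$, or its rate of decay if $\gamma=0$, would force $1-G(D_\gamma(t))$ to be proportional to $e^{-t}$. Then $w$ would vanish on $[t_0,\infty)$, which it does not.
\end{proof}

\section{Appendix: the zeros of a trinomial}

We use the triangle method of Bohl \cite{bohl}.

\begin{lemma}\label{ltri}
Let $1<b\le r$, where $b$ is not an integer. Then
\[
h(\zeta)=r-1-re^{-\zeta}+e^{-b\zeta}
\]
has a zero $\zeta=x+iy$ with $x>0$ and $|y|\le3\pi$. If $b=r$ and $\kappa=|\sin\pi r|/(r(r-1))$, then $r\sqrt\kappa\le2.04$, and this zero satisfies $x\ge0.4\sqrt\kappa$.
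\end{lemma}

\begin{proof}
For $x\ge0$ put $l_0=r-1$, $l_1=re^{-x}$ and $l_2=e^{-bx}$. Then $l_2<l_1$. Also $l_0+l_2-l_1=h(x)\ge0$, because $h(0)=0$ and $h'\ge0$ on $[0,\infty)$. Let $x_1>0$ be the point where $l_0=l_1+l_2$.

For $0\le x\le x_1$, the three lengths form a triangle. So there are continuous angles $\alpha_1(x),\alpha_2(x)\in[0,\pi]$ with
\[
l_1e^{i\alpha_1}=l_0+l_2e^{i\alpha_2}.
\]
The pair $(\alpha_1,\alpha_2)$ equals $(0,0)$ at $x=0$ and $(0,\pi)$ at $x=x_1$. Write $b=m+\epsilon\delta$, with $m$ an integer, $\epsilon=\pm1$ and $0<\delta\le1/2$. By the intermediate value theorem, $\alpha_2-b\alpha_1=2\pi\delta$ for some $x\in(0,x_1]$. Then $\zeta=x-i(\alpha_1+2\pi\epsilon)$ satisfies $re^{-\zeta}=l_1e^{i\alpha_1}$ and $e^{-b\zeta}=l_2e^{i\alpha_2}$. Hence $h(\zeta)=0$.

Now let $b=r$. First,
\[
r^2\kappa=|\sin\pi r|+\frac{|\sin\pi r|}{r-1}\le1+\pi<2.04^2 .
\]
On $\Re\xi\ge0$ we have $|h'(\xi)|=r|e^{-\xi}-e^{-r\xi}|\le r(r-1)|\xi|$, so $|h(\xi)|\le r(r-1)|\xi|^2/2$. At $\xi=x-i\alpha_1$ we have $h(\xi)=e^{-r\xi}-e^{-r\zeta}$, whose modulus is $2e^{-rx}|\sin\pi r|$. Therefore
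\begin{equation}\label{low}
x^2+\alpha_1^2\ge4\kappa e^{-rx}.
\end{equation}
By the law of cosines, and since $l_1+l_2-l_0\le2$,
\[
4l_0l_1\sin^2(\alpha_1/2)=h(x)\,(l_1+l_2-l_0)\le r(r-1)x^2 .
\]
As $\sin(\alpha_1/2)\ge\alpha_1/\pi$, this gives $\alpha_1^2\le\pi^2x^2e^x/4$. With \eqref{low} we get $4\kappa e^{-rx}\le3.5\,x^2e^{rx}$, and so $xe^{rx}\ge\sqrt\kappa$. If $x<0.4\sqrt\kappa$, then $rx<0.82$, and $xe^{rx}<0.4\,e^{0.82}\sqrt\kappa<\sqrt\kappa$. This is a contradiction.
\end{proof}

\end{document}
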